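# How far low eigenvectors can spread in the heavy-tailed random conductance model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel proved that the first $k$ Dirichlet eigenvectors of the i.i.d. random conductance Laplacian localize in single sites if the law has lower tail exponent $\gamma<1/4$ and is sufficiently regular. We study what remains true without regularity, for conductances in $(0,1]$, $0<\gamma<1/4$, fixed $k$, and eigenvalues below $n^{-\beta}$ in the box of radius $n$, where $2<\beta<1/(2\gamma)$. Put $D_*=d\min\{1-2\gamma\beta,\frac{d-1}{2d-1}\}$. For every law, with high probability, such eigenvectors concentrate on at most $n^{D_*+o(1)}$ sites. If $D_*>d-2$, which requires $d\in\{2,3\}$, this exponent is optimal. For each $D\in(d-2,D_*)$ we construct a law with a density for which, along a sequence of boxes, the eigenvectors approach homogenized eigenfunctions restricted to about $n^D$ isolated sites. If $D_*<d-2$, in particular if $d\ge4$, boundedly many sites suffice for every law. In that case one site per eigenvector suffices if $\gamma\beta>d/(4d-2)$, and need not suffice if $\gamma\beta<d/(4d-2)$.

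## 1 Introduction

Let $d\ge2$. Given i.i.d. positive conductances $w_{xy}=w_{yx}$ on the nearest-neighbor edges of $\mathbb Z^d$, the random conductance Laplacian is
$$(\mathcal L^wf)(x)=\sum_{y\sim x}w_{xy}\,(f(y)-f(x)).$$
This paper concerns the lowest eigenvalues $\lambda_1\le\lambda_2\le\dots$ and the corresponding orthonormal eigenvectors $\psi_1,\psi_2,\dots$ of
$$-\mathcal L^w\psi=\lambda\psi\ \text{ on }B_n=[-n,n]^d\cap\mathbb Z^d,\qquad \psi=0\ \text{ outside }B_n .$$

Two kinds of behavior are known as $n\to\infty$, distinguished by the tail exponent $\gamma=\sup\{q\ge0:\mathbb E[w^{-q}]<\infty\}$. For integrable conductances with $\gamma>1/4$, the eigenvalues have order $n^{-2}$ and the eigenvectors homogenize [FHS17, NSS16]. For $0<\gamma<1/4$, Flegel [Fle16, Fle18] proved that almost surely $\psi_k$ concentrates in the site with the $k$th smallest value of $\pi_z=\sum_{x\sim z}w_{xz}$, and that $\lambda_k$ is asymptotic to this value. She describes these results as a dichotomy between homogenization and localization.

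Her theorem assumes that the distribution function $F$ of the conductances is continuous, varies regularly at zero, and satisfies $F(ab)\ge bF(a)$ for small $a$ and $0\le b\le1$. These conditions keep the smallest values of $\pi$ apart. We ask how much of the theorem holds without them. An irregular tail may look heavy on some scales and light on others, so we consider the boxes in which traps do produce subdiffusive eigenvalues: $\lambda_k\le n^{-\beta}$ with $\beta>2$.

The answer depends on the dimension. For conductances in $(0,1]$ and $0<\gamma<1/4$, the worst behavior among all laws with exponent $\gamma$ is as follows.

| Parameters | Number of sites that carry an eigenvector |
|---|---|
| $d=2$; or $d=3$ and $\gamma\beta<\frac13$ | a power of $n$, with optimal exponent $D_*$ from (2.1) |
| $d\ge4$ and $\gamma\beta<\frac d{4d-2}$ | bounded, but possibly more than one |
| $d=3$ and $\gamma\beta>\frac13$; or $d\ge4$ and $\gamma\beta>\frac d{4d-2}$ | one |

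The upper bounds hold with probability tending to one. The examples hold almost surely along a deterministic sequence of boxes. The first row contains a third phase: the eigenvector has the macroscopic profile of a homogenized eigenfunction, but lives on a random set of density zero. The supremum of the possible exponents is $2/3$ for $d=2$ and $6/5$ for $d=3$.

To see where these numbers come from, suppose that the weakest edges in $B_n$ all have almost the same conductance and have density $p$. They isolate about $M=n^dp^{2d}$ sites. These traps interact through the Green function with total strength $Mn^{2-d}$, and they act collectively when $M\gg n^{d-2}$. But once $n^dp^{4d-2}\gg1$, the weak edges also isolate pairs of neighbors, which are deeper traps. This limits $M$ to $n^{d(d-1)/(2d-1)}$, and the two requirements are compatible only for $d\le3$.

Two further arguments are needed for arbitrary laws. A stretching inequality (Lemma 3.6) shows that a bounded trap of any shape with probability $P$ can be deepened by a fixed factor at probability roughly $P^{2-1/d}$. This bounds the number of ties. An anti-concentration estimate in the extreme tail (Lemma 5.3) shows that the surrounding conductances break the remaining ties, even if the law is purely atomic.

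Several ingredients have precedents. The decomposition into a strong cluster and its holes is used in [BKM15, Fle16]. Lacunary laws that act along a sequence of scales appear in the heat kernel examples of [BBHK08]. Collective modes of resonant inclusions are familiar from high-contrast homogenization [Zhi00, CCV21], where the inclusions have positive density; see also [ASW15] for hybridization on the complete graph. Lemma 5.3 uses the perturbation method of [Cha19, BC20], and it plays the role that Sperner's lemma has in the Bernoulli–Anderson model [BK05]. The threshold $\gamma=d/(8d-4)$, which arises below as $\beta\downarrow2$, also occurs in [BKM15] for the constant-speed walk, again because of isolated pairs.

### Model and main objects

We write $|x|$ for the maximum norm, $B_r(x)=\{y:|y-x|\le r\}$, and $\ell^2(A)$ for the real functions on $\mathbb Z^d$ supported in a finite set $A$. The symbol $\|\cdot\|$ denotes the $\ell^2$-norm or the operator norm. For a matrix $T$ we put $T|_A=\mathbf 1_AT\mathbf 1_A$. An edge *touches* $A$ if it has an endpoint in $A$. With $\nabla_ef$ the increment of $f$ along the edge $e$, the Dirichlet form is
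$$\mathcal E^w(f,h)=\sum_ew_e\,\nabla_ef\,\nabla_eh,\qquad \mathcal E^w(f)=\mathcal E^w(f,f).$$
The form with unit conductances is $\mathcal E^1$. The order statistics of $(\pi_z)_{z\in B_n}$ are $\pi_{1,B_n}\le\pi_{2,B_n}\le\dots$.

Statements about eigenvectors hold for every orthonormal choice. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $c,C$ may depend on $d$, the law and all fixed parameters, but not on $n$.

## 2 Main results

Throughout, we fix $0<\gamma<1/4$ and $2<\beta<1/(2\gamma)$, and we set
$$D_*=d\,\min\Big\{1-2\gamma\beta,\ \frac{d-1}{2d-1}\Big\}.\tag{2.1}$$

**Assumption 2.1.** The conductances are i.i.d., take values in $(0,1]$, and have tail exponent $\gamma$.

This implies $0<F(a)\le C_qa^q$ for all $a>0$ and $0<q<\gamma$. Note that $D_*<d/2$, and that $D_*>d-2$ exactly when $d=2$, or $d=3$ and $\gamma\beta<1/3$.

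Let $\Lambda_1<\Lambda_2\le\dots$ be the Dirichlet eigenvalues of the negative Laplacian in $(-1,1)^d$. Let $\mathcal S_k$ be the set of $L^2$-normalized eigenfunctions with eigenvalue $\Lambda_k$, and put
$$U_n=\{z\in B_n:\pi_z\le n^{-\beta}\}.$$

**Theorem 2.2 (A third phase).** *Let $d-2<D<D_*$. There exist a law with a density that satisfies Assumption 2.1, and deterministic sequences $n_i\to\infty$ and $\sigma_i>0$, with the following property. Almost surely, for every $k\in\mathbb N$, as $n=n_i\to\infty$,*
$$n^{-D}|U_n|\to2^d,\qquad n^\beta\lambda_k\to1,\qquad \sigma_i\,\frac{\lambda_k^{-1}-n^\beta}{n^{D+2-d}}\to\frac1{\Lambda_k},\tag{2.2}$$
*and*
$$\min_{\Phi\in\mathcal S_k}\big\|\psi_k-n^{-D/2}\,\mathbf 1_{U_n}\,\Phi(\cdot/n)\big\|\to0 .\tag{2.3}$$

Thus eventually $\lambda_k<n^{-\beta}$, while every set of $o(n^D)$ sites carries vanishing mass. The next theorem shows that the range of $D$ cannot be extended beyond $D_*$, and that the phase is absent when $D_*<d-2$.

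**Theorem 2.3 (Arbitrary laws).** *Let Assumption 2.1 hold, and fix $k\in\mathbb N$, $D>D_*$ and $\varepsilon>0$. There are constants $\delta>0$ and $L\in\mathbb N$ such that w.h.p. either $\lambda_k>n^{-\beta}$ or all of the following hold.*

*(a) There is a set of at most $n^D$ sites outside which each of $\psi_1,\dots,\psi_k$ has norm at most $n^{-\delta}$.*

*(b) If $D_*<d-2$, there are sites $x_1,\dots,x_k$ such that, for each $j\le k$, the norm of $\psi_j$ outside $B_L(x_1)\cup\dots\cup B_L(x_j)$ is at most $n^{-\delta}$.*

*(c) If $D_*<d-2$ and $\gamma\beta>d/(4d-2)$, there are distinct sites $z_1,\dots,z_k$ such that, for each $j\le k$,*
$$|\psi_j(z_j)|\ge1-\varepsilon,\qquad \Big|\frac{\lambda_j}{\pi_{j,B_n}}-1\Big|\le\varepsilon,\qquad \Big|\frac{\pi_{z_j}}{\pi_{j,B_n}}-1\Big|\le\varepsilon .\tag{2.4}$$

The additional threshold in (c) is also sharp.

**Proposition 2.4.** *Let $d\ge2$ and $\gamma\beta<d/(4d-2)$. There exist a law with a density that satisfies Assumption 2.1, and a deterministic sequence $n_i\to\infty$, such that almost surely, for every $k$ and all large $n=n_i$,*
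$$\lambda_k\le n^{-\beta},\qquad \lambda_k\le\Big(1-\frac1{3d}\Big)\pi_{1,B_n},\qquad \min_{z\in B_n,\,\pm}\|\psi_k\pm\delta_z\|\ge\frac1{6d}.\tag{2.5}$$

Theorem 2.2 and Proposition 2.4 are proved in Section 4, and Theorem 2.3 in Section 5.

**Remark 2.5.** The event $\lambda_k\le n^{-\beta}$ is relevant for every law satisfying Assumption 2.1. Take $\gamma<q<1/(2\beta)$. There are arbitrarily small $a$ with $F(a)\ge a^q$, and for $n=\lfloor(2da)^{-1/\beta}\rfloor$ we have $n^dF(a)^{2d}\to\infty$. Along these $n$ there are w.h.p. $k$ non-adjacent sites with $\pi_z\le n^{-\beta}$, so $\lambda_k\le n^{-\beta}$. If $F(a)=a^{\gamma+o(1)}$, the same argument works for all $n$.

Taking $\beta$ close to $1/(2\gamma)$ in (c) therefore gives a version of Flegel's theorem in probability that allows atoms.

**Corollary 2.6.** *Let $d\ge3$, let Assumption 2.1 hold, and suppose $\log F(a)/\log a\to\gamma$ as $a\downarrow0$. Then for all $k$ and $\varepsilon>0$, w.h.p. there are distinct sites $z_1,\dots,z_k$ that satisfy (2.4).*

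**Remark 2.7.** For given $d$ and $\gamma$, the conclusion (2.4) of Theorem 2.3 holds for all laws satisfying Assumption 2.1 and all $\beta\in(2,1/(2\gamma))$ if and only if
$$d=3\text{ and }\gamma\ge\tfrac16,\qquad\text{or}\qquad d\ge4\text{ and }\gamma\ge\tfrac d{8d-4}.$$
For a fixed $\beta$, we leave open the borderline cases of the table: $\gamma\beta=1/3$ for $d=3$, and $\gamma\beta=d/(4d-2)$ for $d\ge4$.

## 3 Auxiliary spectral problems

**Definition 3.1.** For a finite set $A$, let $\mu(A)$ be the principal Dirichlet eigenvalue of $-\mathcal L^w$ in $A$. Let $G_A$ be the inverse of this Dirichlet operator, extended by zero. We write $G=G_{B_n}$, and $\mathsf G$ for the same matrix with unit conductances.

We have $\|G_A\|=1/\mu(A)$ and
$$\langle f,G_Af\rangle=\max_{u\in\ell^2(A)}\big(2\langle f,u\rangle-\mathcal E^w(u)\big).\tag{3.1}$$
So the quadratic form of $G_A$ increases with $A$ and decreases with $w$. The entries of $G_A$ are nonnegative and also increase with $A$.

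For unit conductances we use the following standard facts. The $j$th eigenvalue in $B_n$ is comparable to $j^{2/d}n^{-2}$. Moreover $\mathsf G(x,x)\le C\log n$, and $\mathsf G(x,y)\le C(1+|x-y|)^{2-d}$ if $d\ge3$.

### 3.1 Reduction to the holes

**Definition 3.2.** Let $0<\tau\le1$. An edge is *weak* if it touches $B_n$ and $w_e<\tau$, and *strong* otherwise. Let $\mathscr I\subset B_n$ be the set of sites that are not joined to infinity by strong edges. Its nearest-neighbor connected components are the *holes*. Put
$$\mathcal H=\{u\in\ell^2(B_n):\mathcal L^wu=0\text{ on }\mathscr I\},\qquad R=G-G_{\mathscr I}.$$

The decomposition $\ell^2(B_n)=\ell^2(\mathscr I)\oplus\mathcal H$ is $\mathcal E^w$-orthogonal. Hence $Rf\in\mathcal H$ and
$$\mathcal E^w(Rf,v)=\langle f,v\rangle\quad(v\in\mathcal H),\qquad \langle f,Rf\rangle=\max_{u\in\mathcal H}\big(2\langle f,u\rangle-\mathcal E^w(u)\big).\tag{3.2}$$
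For $m\in\mathbb N$ and $K=2m+1$, consider the condition
$$\text{every box }B_K(x)\text{ contains at most }m\text{ weak edges.}\tag{H}$$
It fails with probability at most $Cn^d\,\mathbb P[w<\tau]^{m+1}$.

**Lemma 3.3.** *Under (H), a hole that contains $x$ lies in $B_{K-1}(x)$. Moreover, with $C=C(d,m)$,*
$$\mathcal E^1(u)\le C\tau^{-1}\mathcal E^w(u)\quad(u\in\mathcal H),\qquad 0\le R\le C\tau^{-1}\mathsf G .\tag{3.3}$$

*Proof.* The shells $\{y:|y-x|=j\}$ with $m\le j\le2m$ are $m+1$ disjoint connected graphs. One of them, say $\Sigma(x)$, contains no weak edge. Let $\mathbf e_1$ be the first unit vector. The right faces of $\Sigma(x)$ and $\Sigma(x+\mathbf e_1)$ are joined by $(2m+1)^{d-1}>m$ disjoint segments in $B_K(x)$, parallel to $\mathbf e_1$ and possibly of length zero. One of these segments has no weak edge. Iterating, we see that $\Sigma(x)$ is joined to infinity by strong edges. It therefore avoids $\mathscr I$, which proves the first claim.

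Let $Q$ be the box bounded by $\Sigma(x)$, shell included. Every site of $Q\setminus\mathscr I$ is joined to $\Sigma(x)$ by a strong path in $Q$. For $u\in\mathcal H$, the maximum principle in the holes gives
$$\operatorname{osc}_Qu=\operatorname{osc}_{Q\setminus\mathscr I}u\le\sum_{e\subset B_K(x),\ e\text{ strong}}|\nabla_eu| .$$
On a strong edge, either $w_e\ge\tau$ or $\nabla_eu=0$. Since $Q$ contains all edges at $x$, squaring and summing over $x$ gives the first inequality in (3.3). The second follows from (3.1) and (3.2). ∎

**Lemma 3.4.** *Let $U$ be a union of holes, and let $\psi$ be a normalized eigenvector with eigenvalue $\lambda$. Suppose $\lambda(\|G_{\mathscr I\setminus U}\|+\|R\|)\le1-b$ with $b>0$, and put $\omega=(\|R\|\,\|R|_U\|)^{1/2}$. Then*
$$\|\psi-\mathbf 1_U\psi\|\le\lambda\omega/b,\qquad \|(G|_U-\lambda^{-1})\mathbf 1_U\psi\|\le\lambda\omega^2/b .$$

*Proof.* Let $P=\mathbf 1_U$ and $P'=\mathbf 1_{B_n\setminus U}$. Distinct holes are not adjacent, so $G_{\mathscr I}=G_U+G_{\mathscr I\setminus U}$. The equation $\psi=\lambda G\psi$ splits into
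$$P'\psi=\lambda(G_{\mathscr I\setminus U}+P'RP')P'\psi+\lambda P'RP\psi,\qquad (\lambda^{-1}-G|_U)P\psi=PRP'\psi .$$
Since $R\ge0$, we have $\|RP\|^2=\|PR^2P\|\le\omega^2$. The two bounds follow in turn. ∎

We also record a direct consequence of the eigenvalue equation $(\pi_z-\lambda)\psi(z)=\sum_{y\sim z}w_{zy}\psi(y)$:
$$\|\psi\pm\delta_z\|\le\eta\le\tfrac12\quad\Longrightarrow\quad|\lambda/\pi_z-1|\le2\eta .\tag{3.4}$$

### 3.2 The cost of a trap

A *ray* is an axis-parallel half-line in $\mathbb Z^d$. Among the rays that start at two distinct sites, one can choose $4d-2$ edge-disjoint ones, because the two sites share at most one axis-parallel line.

**Lemma 3.5.** *Let $\|f\|=1$, $|f(x)|\ge\eta$ and $M=\lceil4\eta^{-2}\rceil$. On every ray from $x$, one of the first $M$ edges satisfies $|\nabla_ef|\ge\eta/(2M)$.*

*Proof.* One of the $M$ sites that follow $x$ satisfies $|f|\le\eta/2$. ∎

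Apply this at a maximum of $|f|$. There is then $c_K\in(0,1]$ such that every normalized $f\in\ell^2(B_K)$ has two edges in each coordinate direction with $|\nabla_ef|\ge c_K$. Under Assumption 2.1 it follows that
$$\mathbb P[\mu(B_K)\le t]\le CF(t/c_K^2)^{2d}\le C_q\,t^{2dq}\qquad(0<q<\gamma).\tag{3.5}$$

**Lemma 3.6 (Stretching).** *There are $c_0\in(0,1/2]$ and $C$, depending only on $d$ and $K$, such that for every i.i.d. law on $(0,1]$ and $0<t\le1/3$,*
$$\mathbb P\big[\mu(B_{2K+1})\le(1-c_0)t\big]\ \ge\ \big(C\log\tfrac1t\big)^{-C}\ \mathbb P\big[\mu(B_K)\le t\big]^{2-1/d}.$$

*Proof.* We may assume that the right side is positive. Let $E$ be the set of edges that touch $B_K$, and put
$$N=|E|,\qquad b=\frac{c_K^2}{4N},\qquad c_0=\frac b4,\qquad \eta=\frac b{20d}.$$
Round each $w_e$, $e\in E$, up to the nearest number $v_e$ of the form $\eta t(1+\eta)^i$, $i\ge0$. Then $v_e\le(1+\eta)w_e+\eta t$, and $v_e$ takes at most $C\log(1/t)$ values. Since $\mathcal E^1(f)\le4d\|f\|^2$, rounding turns an eigenvalue $\mu(B_K)\le t$ into one that is at most $t'=(1+b/4)t$.

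By the pigeonhole principle, there are a deterministic vector $v$ and a normalized nonnegative $f\in\ell^2(B_K)$ with
$$\mathcal E^v(f)\le t',\qquad \Pi:=\prod_{e\in E}F(v_e)\ge\big(C\log\tfrac1t\big)^{-N}\,\mathbb P[\mu(B_K)\le t].$$
It suffices to find an event of probability at least $\Pi^{2-1/d}$ on which $\mu(B_{2K+1})\le(1-c_0)t$. If $\mathcal E^v(f)\le t/2$, the event $\{w\le v\text{ on }E\}$ does this. So assume $\mathcal E^v(f)>t/2$.

Factor $\Pi=\Pi_1\cdots\Pi_d$ according to the direction of the edges. After permuting the coordinates, $\Pi_1\le\Pi^{1/d}$. Let $\mathcal E_1$ be the contribution of direction $1$ to $\mathcal E^v(f)$.

*Case 1: $\mathcal E_1\ge bt$.* Let $S(x)=(\lfloor x_1/2\rfloor,x_2,\dots,x_d)$. This map either collapses an edge or sends it to an edge. An edge in direction $1$ has one preimage, and every other edge has two. Hence the event that $w_{e'}\le v_{S(e')}$ for all preimages $e'$ of edges in $E$ has probability $\Pi^2/\Pi_1\ge\Pi^{2-1/d}$.

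The function $f\circ S$ is supported in $B_{2K+1}$ and has squared norm $2$. On this event its energy is at most $2\mathcal E^v(f)-\mathcal E_1$. Thus $\mu(B_{2K+1})\le t'-bt/2=(1-c_0)t$.

*Case 2: $\mathcal E_1<bt$.* Two edges in direction $1$ have $|\nabla_ef|\ge c_K$, and hence $v_e\le s:=bt/c_K^2=t/(4N)$. Therefore $\Pi\le F(s)^2$. Some edge $e^*$ contributes at least $t/(2N)$ to $\mathcal E^v(f)$. The event $\{w\le v\text{ on }E,\ w_{e^*}\le s\}$ has probability at least
$$\Pi F(s)\ge\Pi^{3/2}\ge\Pi^{2-1/d}.$$
Since $0\le f\le1$, on this event $\mathcal E^w(f)\le t'-t/(2N)+s\le t'-bt\le(1-c_0)t$. ∎

## 4 Construction of the examples

### 4.1 A single scale

Fix $\tau>0$, a law $\nu$ on $[\tau,1]$ and $0<D<d$. Define
$$a=\frac{n^{-\beta}}{2d},\qquad p=p_n=n^{-(d-D)/(2d)},\qquad \nu_n=(1-p)\,\nu+p\,\mathrm{Unif}[a-a^2,a].$$
We realize i.i.d. conductances $w$ with law $\nu_n$ as follows. Sample $\tilde w$ i.i.d. with law $\nu$. Independently, mark each edge with probability $p$, and replace each marked conductance by an independent uniform value in $[a-a^2,a]$. Objects with a tilde refer to $\tilde w$.

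Choose an orthonormal family $\Phi_j\in\mathcal S_j$ and put $\varphi_j=n^{-d/2}\Phi_j(\cdot/n)$ on $B_n$. We use spectral homogenization for uniformly elliptic i.i.d. conductances ([BD03]; [FHS17, Theorem 2.5]). It provides $\sigma=\sigma(\nu)>0$ such that almost surely, for every $j$,
$$n^2\tilde\lambda_j\to\sigma\Lambda_j,\qquad \operatorname{dist}\big(\varphi_j,\operatorname{span}\{\tilde\psi_l:\Lambda_l=\Lambda_j\}\big)\to0 .\tag{4.1}$$
The homogenized matrix is scalar by lattice symmetry.

**Lemma 4.1.** *Let $d-2<D<d(d-1)/(2d-1)$. For conductances with law $\nu_n$, the limits (2.2) and (2.3) hold in probability as $n\to\infty$, with $\sigma(\nu)$ in place of $\sigma_i$.*

*Proof.* The hypothesis forces $d\le3$. Put
$$U=U_n,\qquad \varrho=p^{2d}=n^{D-d},\qquad \Xi=\varrho n^2=n^{D+2-d}.$$
Then $\log n\ll\Xi\le n^2$. We write $O_{\mathbb P}$ and $o_{\mathbb P}$ for orders in probability. Below, $J$ runs through the indices with $\Lambda_J<\Lambda_{J+1}$. We call $Y_{n,J}$ *negligible* if $\lim_J\limsup_n\mathbb P[|Y_{n,J}|>\eta]=0$ for every $\eta>0$.

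*Step 1: the holes.* For large $n$, the set $U$ consists of the sites of $B_n$ whose $2d$ edges are all marked. For continuous $\Phi$ on $[-1,1]^d$,
$$n^{-D}\sum_{z\in U}\Phi(z/n)\to\int\Phi\quad\text{in probability},\tag{4.2}$$
because the mean converges and the variance is $O(n^{-D})$. This gives the first limit in (2.2). It also shows that the vectors $f_j=n^{-D/2}\mathbf 1_U\Phi_j(\cdot/n)$ are asymptotically orthonormal.

The upper bound on $D$ says that $n^dp^{4d-2}\to0$. So w.h.p. (H) holds with $m=4d-3$, and we work on this event. Every edge that leaves a hole is weak. A hole with two sites would be left by $4d-2$ edge-disjoint rays, which contradicts (H) and Lemma 3.3. Hence $\mathscr I=U$, and $U$ contains no neighbors. Since $(1-a)n^{-\beta}\le\pi_z\le n^{-\beta}$ on $U$,
$$\big\|G|_U-n^\beta\mathbf 1_U-R|_U\big\|\le1 .\tag{4.3}$$

*Step 2: restricting $\tilde G$ to $U$.* Let $T$ be a symmetric matrix on $B_n$ that depends only on $\tilde w$. Two distinct non-adjacent sites both belong to $U$ with probability $\varrho^2$. Bounding the off-diagonal part of $T|_U$ by its Hilbert–Schmidt norm, we obtain
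$$\|T|_U\|\le\max_x|T(x,x)|+Y,\qquad \mathbb E[Y^2\mid\tilde w]\le\varrho^2\|T\|_{\rm HS}^2 .\tag{4.4}$$
Define
$$\tilde G_{>J}=\sum_{j>J}\tilde\lambda_j^{-1}\,\tilde\psi_j\otimes\tilde\psi_j,\qquad \Gamma_J=n^2\sum_{j\le J}(\sigma\Lambda_j)^{-1}\varphi_j\otimes\varphi_j .$$
The diagonal entries of $\tilde G$, $\tilde G_{>J}$ and $\Gamma_J$ are at most $C_J\log n=o(\Xi)$. Moreover $\|\tilde G_{>J}\|_{\rm HS}^2\le Cn^4\sum_{j>J}j^{-4/d}$, and the series converges because $d\le3$. In the same way $\|\tilde G\|_{\rm HS}\le Cn^2$. By (4.1), $\|\tilde G-\tilde G_{>J}-\Gamma_J\|_{\rm HS}=o(n^2)$ for fixed $J$. Thus (4.4) yields $\|\tilde G|_U\|=O_{\mathbb P}(\Xi)$, and
$$\Xi^{-1}\|\tilde G_{>J}|_U\|\quad\text{and}\quad\Xi^{-1}\|(\tilde G-\Gamma_J)|_U\|\quad\text{are negligible.}\tag{4.5}$$

*Step 3: $\|(R-\tilde G)|_U\|=o_{\mathbb P}(\Xi)$.* Let $f\in\ell^2(U)$ be normalized, and put $u=Rf$ and $h=u-\tilde Gf$. All bounds in this step are uniform in $f$. From (3.2), (3.3) and $\mathsf G\le\tilde G$ we get
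$$\mathcal E^1(u)+\mathcal E^{\tilde w}(h)\le C\langle f,\tilde Gf\rangle=O_{\mathbb P}(\Xi).$$
Let $h_{>J}$ be the projection of $h$ onto the span of the $\tilde\psi_j$ with $j>J$. By the Cauchy–Schwarz inequality,
$$\|\mathbf 1_Uh_{>J}\|^2\le\|\tilde G_{>J}|_U\|\ \mathcal E^{\tilde w}(h).$$
So $\Xi^{-1}\|\mathbf 1_Uh_{>J}\|$ is negligible.

Now fix $j\le J$ and put $y_j^2=\sum_{e\text{ marked}}(\nabla_e\tilde\psi_j)^2$. The marks are independent of $\tilde w$, so Markov's inequality gives
$$y_j=O_{\mathbb P}(\sqrt p/n),\qquad \|\mathbf 1_U\tilde\psi_j\|=O_{\mathbb P}(\sqrt\varrho).$$
Let $v\in\mathcal H$ agree with $\tilde\psi_j$ outside $U$. At $z\in U$, the value $v(z)$ is an average of $\tilde\psi_j$ over the neighbors of $z$. Hence $\|v-\tilde\psi_j\|\le y_j$. By orthogonality and (3.2), $\mathcal E^w(u,\tilde\psi_j)=\mathcal E^w(u,v)=\langle f,v\rangle$. Therefore
$$\tilde\lambda_j\langle h,\tilde\psi_j\rangle=\mathcal E^{\tilde w}(u,\tilde\psi_j)-\langle f,\tilde\psi_j\rangle=(\mathcal E^{\tilde w}-\mathcal E^w)(u,\tilde\psi_j)+\langle f,v-\tilde\psi_j\rangle .$$
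The right side has modulus at most $y_j(\mathcal E^1(u)^{1/2}+1)$. It follows that
$$|\langle h,\tilde\psi_j\rangle|\,\|\mathbf 1_U\tilde\psi_j\|=O_{\mathbb P}\big(n\sqrt{p\,\Xi\varrho}\big)=O_{\mathbb P}(\sqrt p\;\Xi).$$
Summing over $j\le J$, and letting first $n$ and then $J$ tend to infinity, proves the claim.

*Step 4: the eigenpairs.* Let $\mathsf A=\Xi^{-1}(G|_U-n^\beta\mathbf 1_U)$, acting on $\ell^2(U)$. By (4.3), (4.5) and Step 3,
$$\Big\|\mathsf A-\sum_{j\le J}(\sigma\Lambda_j)^{-1}f_j\otimes f_j\Big\|\quad\text{is negligible.}\tag{4.6}$$
So the $k$th largest eigenvalue $\alpha_k$ of $\mathsf A$ tends to $1/(\sigma\Lambda_k)$ in probability.

Testing with $\delta_z$, $z\in U$, gives $\lambda_k\le n^{-\beta}$ w.h.p. Also $\|R\|\le Cn^2$ and $\|R|_U\|=O_{\mathbb P}(\Xi)$. Put $\xi_j=\Xi^{-1}(\lambda_j^{-1}-n^\beta)$. Lemma 3.4 with $b=1/2$ shows that, for $j\le k$,
$$\|\psi_j-\mathbf 1_U\psi_j\|+\|(\mathsf A-\xi_j)\mathbf 1_U\psi_j\|=O_{\mathbb P}(n^{2-\beta}).\tag{4.7}$$
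Interlacing gives $\xi_k\ge\alpha_k$. The min-max principle on the span of $\mathbf 1_U\psi_1,\dots,\mathbf 1_U\psi_k$, together with (4.7), gives $\alpha_k\ge\xi_k-o_{\mathbb P}(1)$. Hence $\xi_k\to1/(\sigma\Lambda_k)$, which completes (2.2).

By (4.6) and (4.7), $\psi_k$ is an approximate eigenvector of the finite sum in (4.6), with eigenvalue $1/(\sigma\Lambda_k)$ and negligible error. This number is separated, uniformly in $J$, from zero and from all different values $1/(\sigma\Lambda_j)$. So the distance of $\psi_k$ from $\operatorname{span}\{f_j:\Lambda_j=\Lambda_k\}$ tends to zero. With (4.2), this proves (2.3). ∎

**Lemma 4.2.** *Let $d(d-1)/(2d-1)<D<d$. For conductances with law $\nu_n$ and every $k$, (2.5) holds w.h.p.*

*Proof.* Now $n^dp^{4d-2}\to\infty$. So w.h.p. $B_n$ contains $k$ mutually separated pairs of neighbors whose $4d-2$ boundary edges are all marked. Their indicator functions give $\lambda_k\le(2d-1)a\le n^{-\beta}$. For large $n$, every site has $\pi_z\ge2d(a-a^2)$. This gives the second inequality in (2.5), and (3.4) gives the third. ∎

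### 4.2 Combining the scales

*Proof of Theorem 2.2 and Proposition 2.4.* For the theorem we use the given $D$ and Lemma 4.1. For the proposition we choose $D$ between $d(d-1)/(2d-1)$ and $d(1-2\gamma\beta)$ and use Lemma 4.2. In both cases $p_n\le n^{-\gamma\beta}$.

Start with $\nu^{(0)}=\mathrm{Unif}[1/2,1]$ and $n_0=1$. For $i\ge1$ put
$$\chi_i=2^{-i}n_{i-1}^{-d},\qquad b_i=\chi_i^{1/\gamma},\qquad \bar\nu^{(i)}=(1-\chi_i)\,\nu^{(i-1)}+\chi_i\,\mathrm{Unif}[b_i/2,b_i].$$
The law $\bar\nu^{(i)}$ is supported away from zero, so the lemmas apply to it. Let $\sigma_i=\sigma(\bar\nu^{(i)})$. Choose $n_i\ge2n_{i-1}$ so large that $p_{n_i}\le\chi_i$ and that, under $\nu^{(i)}:=(\bar\nu^{(i)})_{n_i}$, the conclusions of the relevant lemma hold for all $k\le i$ with probability at least $1-2^{-i}$. For Lemma 4.1 this means that all quantities are within $1/i$ of their limits.

The laws $\nu^{(i)}$ converge in total variation to a law $\nu^{(\infty)}$ on $(0,1]$, which has a density. Its distance from $\nu^{(i)}$ is at most $2\sum_{l>i}\chi_l\le2^{1-i}n_i^{-d}$. The conclusions at scale $n_i$ involve only $Cn_i^d$ edges. Under $\nu^{(\infty)}$ they therefore fail with probability at most $C2^{-i}$, and the Borel–Cantelli lemma applies.

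It remains to identify the tail exponent of $\nu^{(\infty)}$. We have $F(b_i)\ge\chi_i\prod_l(1-\chi_l)^2\ge cb_i^\gamma$, so $\mathbb E[w^{-q}]=\infty$ for $q>\gamma$. For $q<\gamma$,
$$\mathbb E[w^{-q}]\le C+C\sum_i\big(b_i^{\gamma-q}+n_i^{-\beta(\gamma-q)}\big)<\infty .\qquad∎$$

## 5 Localization for arbitrary laws

In this section Assumption 2.1 holds. We put $\tau=n^{-(\beta-2)/4}$ and fix $m$ so large that $n^dF(\tau)^{m+1}\to0$. Then (H) holds w.h.p. with $K=2m+1$, and we work on this event.

### 5.1 Counting the relevant traps

Fix $D\in(D_*,d/2)$ and define
$$t_n=\min\Big\{2n^{-\beta},\ \inf\{t>0:\mathbb P[\mu(B_K)\le t]\ge n^{D-d}\}\Big\},\qquad Z=\{x\in B_n:\mu(B_K(x))<t_n\}.$$
The inequality in the definition of $Z$ is strict. Hence, even if there are atoms,
$$\mathbb P[x\in Z]\le n^{D-d}.\tag{5.1}$$

**Lemma 5.1.** *With $c_0$ from Lemma 3.6, w.h.p. the bound $\lambda_k\le n^{-\beta}$ implies $\lambda_k\le(1-c_0)t_n$.*

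*Proof.* This is clear for those $n$ with $t_n=2n^{-\beta}$. Suppose there are infinitely many other $n$. For them, $\mathbb P[\mu(B_K)\le t_n]\ge n^{D-d}$. By (3.5), this implies both $t_n\ge n^{-C}$ and $D\le d(1-2\gamma\beta)$. Since $D>D_*$, we must have $D>d(d-1)/(2d-1)$, that is,
$$(d-D)(2-1/d)<d .$$
Lemma 3.6 now gives $n^d\,\mathbb P[\mu(B_{2K+1})\le(1-c_0)t_n]\to\infty$ along these $n$. The box $B_n$ contains $cn^d$ disjoint, non-adjacent translates of $B_{2K+1}$, whose eigenvalues are independent. W.h.p. at least $k$ of them have principal eigenvalue at most $(1-c_0)t_n$. The min-max principle finishes the proof. ∎

*Proof of Theorem 2.3(a).* Let $U$ be the union of the holes $A$ with $\mu(A)<t_n$. Then $U\subset Z$ by Lemma 3.3. Also $\|G_{\mathscr I\setminus U}\|\le1/t_n$ and $\|R\|\le Cn^2/\tau=o(n^\beta)$.

By Lemma 5.1, w.h.p. on the event $\lambda_k\le n^{-\beta}$, Lemma 3.4 applies to $\psi_1,\dots,\psi_k$ with $b=c_0/2$. It gives
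$$\|\psi_j-\mathbf 1_U\psi_j\|\le Cn^{2-\beta}/\tau\le n^{-(\beta-2)/2}\qquad(j\le k).\tag{5.2}$$
By (5.1), $|U|\le n^D\log n$ w.h.p. Since $D$ can be taken arbitrarily close to $D_*$, part (a) follows. ∎

### 5.2 Breaking the ties

From now on $D_*<d-2$, so $d\ge3$, and we take $D_*<D<\min\{d-2,d/2\}$. Choose
$$0<\delta_1<\min\{1/2,\ 1-2D/d\},\qquad 0<\delta_0<\min\{\delta_1,\ d-2-D,\ (\beta-2)/2\},$$
and set
$$L=2K+1,\quad r=\lfloor n^{\delta_1}\rfloor,\quad \ell=\lfloor n^{\delta_0/(4d)}\rfloor,\quad \Delta=n^{-\delta_0/2},\quad \zeta=\delta_0/16 .$$

Let $g=\lim_{j\to\infty}G_{B_j}$ be the Green function on $\mathbb Z^d$. We use the following consequence of [ABDH13, Theorem 1.2], which is valid for all positive i.i.d. conductances in $d\ge3$. There are constants $c,C>0$ and random variables $\mathcal R_x$ with $\mathbb P[\mathcal R_x\ge s]\le C\exp(-cs^c)$ such that $g(x,y)\le C|x-y|^{2-d}$ whenever $|x-y|\ge\max\{\mathcal R_x,\mathcal R_y\}$. Hence, for large $n$ and with probability at least $1-n^{-4d}$,
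$$g(x,y)\le C|x-y|^{2-d}\qquad\text{for all }x,y\in B_{2n}\text{ with }|x-y|\ge\ell/2 .\tag{5.3}$$

**Lemma 5.2.** *W.h.p. there are no $x,y\in Z$ with $L<|x-y|\le3r$, and*
$$\max_{x\in Z}\sum_{y\in Z:\,|y-x|>L}|x-y|^{2-d}\le C\big(n^{D+2-d}+r^{2-d}\log n\big)=o(n^{-\delta_0}).\tag{5.4}$$

*Proof.* The events $\{x\in Z\}$ are independent for sites at mutual distances greater than $L$. By (5.1), the expected number of forbidden pairs is at most
$$Cn^dr^dn^{2(D-d)}\to0 .\tag{5.5}$$
Apply Chernoff's bound in each residue class modulo $L+1$. It shows that w.h.p. $|Z\cap B_s(x)|\le C(s^dn^{D-d}+\log n)$ for all $x\in B_n$ and $1\le s\le4n$. Summing over dyadic distances between $r$ and $4n$ gives (5.4). ∎

We rank the traps by the stationary field
$$X_x=\big\|G_{B_r(x)}|_{B_L(x)}\big\|\cdot\mathbf 1\{\mu(B_K(x))<t_n\}.$$
It is nonincreasing in each conductance, and $X_x$ and $X_y$ are independent if $|x-y|>3r$. If $X_x\ne0$, then $X_x\ge\|G_{B_K(x)}\|>1/t_n$.

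**Lemma 5.3 (Anti-concentration).** *For large $n$ and all $s>0$,*
$$\mathbb P[s\le X_0\le s+\Delta]\le n^{-\zeta}\,\mathbb P[X_0\ge s]+n^{-3d}.$$

*Proof.* Let $\mathcal G$ be the event that $G_{B_r}(x,y)\le C_0\ell^{2-d}$ for all $x\in B_L$ and $|y|\ge\ell$. By (5.3), $\mathbb P[\mathcal G^c]\le n^{-4d}$ for a suitable constant $C_0$. Put $\mathcal V=\mathcal G\cap\{s\le X_0\le s+\Delta\}$. Let $\mathfrak A$ be the set of edges that join $B_j$ to its complement for some $\ell\le j<2\ell$. Its size is comparable to $\ell^d$.

*Step 1: many edges influence $X_0$.* Fix $w\in\mathcal V$. Let $f\ge0$ be a normalized top eigenvector of the nonnegative matrix $G_{B_r}|_{B_L}$, and put $u=G_{B_r}f\ge0$. Then $M:=\max_{|y|\ge\ell}u(y)\le C\ell^{2-d}$. Testing the equation for $u$ with $\min\{u,M\}$ gives
$$\sum_{e\in\mathfrak A}w_e(\nabla_eu)^2\le\mathcal E^w(u,\min\{u,M\})=\langle f,\min\{u,M\}\rangle\le C\ell^{2-d}.\tag{5.6}$$
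Testing it with $\mathbf 1_{B_j}$ shows that the current leaving $B_j$ equals $\sum_xf(x)\ge1$ for $\ell\le j<2\ell$. Hence
$$\sum_{e\in\mathfrak A}w_e|\nabla_eu|\ge\ell .\tag{5.7}$$

Let $\kappa>0$. By (5.6) and the Cauchy–Schwarz inequality, the edges with $w_e<\kappa$ contribute at most $C\sqrt\kappa\,\ell$ to (5.7). The edges with $|\nabla_eu|<\kappa\ell^{1-d}$ contribute at most $C\kappa\ell$. For a sufficiently small constant $\kappa$, the set $\mathfrak A'$ of the remaining edges contributes at least $\ell/2$. Using (5.6) and the Cauchy–Schwarz inequality once more gives $|\mathfrak A'|\ge c\ell^d$.

Suppose that $w'\le w$, and that $w'_e\le\kappa/2$ for some $e\in\mathfrak A'$. Inserting the same $f$ and $u$ into (3.1), we find for large $n$ that
$$X_0(w')\ge X_0(w)+\tfrac12\kappa^3\ell^{2-2d}>X_0(w)+\Delta .\tag{5.8}$$

*Step 2: lowering conductances at random.* Let $J=\lfloor|\mathfrak A|^{1/2}\rfloor$, which is comparable to $n^{2\zeta}$. Define a Markov chain $w^{(0)},\dots,w^{(J)}$ of environments, started from the law $\mathbb P$. In one step, each edge of $\mathfrak A$ is selected independently with probability $1/|\mathfrak A|$. A selected conductance is replaced by the minimum of its present value and a fresh sample from $F$. Let $\mathbb P_j$ be the law of $w^{(j)}$.

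Under $\mathbb P_j$ the edges are independent. Each conductance in $\mathfrak A$ is the minimum of $1+N$ samples, where $N$ is binomial with mean $j/|\mathfrak A|$. Its density with respect to the original law lies between $\mathbb P[N=0]$ and $1+\mathbb E[N]$. So this density has mean one and differs from one by at most $|\mathfrak A|^{-1/2}$. By Taylor's formula, its $q$th moment is $1+O_q(1/|\mathfrak A|)$ for every real $q$.

Thus $d\mathbb P_j/d\mathbb P$ has positive and negative moments of all orders, bounded uniformly in $n$ and $j\le J$. By Hölder's inequality, for every $\alpha\in(0,1)$ and every event $\mathcal A$,
$$\mathbb P_j[\mathcal A]\le C_\alpha\,\mathbb P[\mathcal A]^\alpha,\qquad \mathbb P[\mathcal A]\le C_\alpha\,\mathbb P_j[\mathcal A]^\alpha .\tag{5.9}$$

*Step 3: the interval is crossed at most once.* Given $w^{(j)}\in\mathcal V$, inequality (5.8) shows that $X_0(w^{(j+1)})>s+\Delta$ with conditional probability at least
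$$1-\big(1-F(\kappa/2)/|\mathfrak A|\big)^{|\mathfrak A'|}\ge c .$$
Here we used $F(\kappa/2)>0$. The sequence $X_0(w^{(j)})$ is nondecreasing. So such a transition occurs for at most one $j$, and it implies $X_0(w^{(J)})\ge s$. Therefore
$$c\sum_{j<J}\mathbb P_j[\mathcal V]\le\mathbb P_J[X_0\ge s].$$
With (5.9) we obtain $J\,\mathbb P[\mathcal V]^{1/\alpha}\le C_\alpha'\,\mathbb P[X_0\ge s]^\alpha$. If $\mathbb P[\mathcal V]\ge n^{-4d}$, then also $\mathbb P[X_0\ge s]\ge n^{-4d}$, and it follows that
$$\mathbb P[\mathcal V]\le C_\alpha'\,J^{-1}n^{4d(1/\alpha-\alpha)}\,\mathbb P[X_0\ge s]\le n^{-\zeta}\,\mathbb P[X_0\ge s],$$
provided $\alpha$ is close enough to one and $n$ is large. The case $\mathbb P[\mathcal V]<n^{-4d}$ and the event $\mathcal G^c$ are covered by the term $n^{-3d}$. ∎

On the event of Lemma 5.2, the relation $|x-y|\le L$ is an equivalence relation on $Z$. Its classes $Z_1,\dots,Z_N$ are at mutual distances greater than $3r$. Let $x_i$ maximize $X$ over $Z_i$, put $\theta_i=X_{x_i}$, and label the classes so that $\theta_1\ge\theta_2\ge\dots$.

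**Lemma 5.4.** *W.h.p. $B_r(x_i)\subset B_n$ for $i\le\min\{k,N\}$, and $\theta_i-\theta_{i+1}>\Delta$ for $i\le\min\{k,N-1\}$.*

*Proof.* Put $\bar p=n^{-d+\zeta/4}$ and
$$s_n=\inf\{s\ge1/t_n:\mathbb P[X_0>s]\le\bar p\},\qquad Z^+=\{x\in B_n:X_x\ge s_n\}\subset Z .$$
Then $\mathbb P[X_0>s_n]\le\bar p$. Lemma 5.3 bounds a possible atom at $s_n$ and gives $\mathbb P[X_0\ge s_n]\le2\bar p$.

If $s_n=1/t_n$, then $Z^+=Z$. Otherwise $\mathbb P[X_0\ge s_n]\ge\bar p$, so $\mathbb E|Z^+|\ge n^{\zeta/4}$. By independence and (5.5), $\operatorname{Var}|Z^+|\le C\,\mathbb E|Z^+|+o(1)$. The classes have bounded size, so Chebyshev's inequality shows that w.h.p. $Z^+$ meets at least $k+1$ of them. In both cases, w.h.p. $x_i\in Z^+$ for all $i\le\min\{k+1,N\}$.

The expected number of $x\in Z^+$ with $B_r(x)\not\subset B_n$ is at most $Cn^{d-1}r\bar p\to0$. Next consider pairs $x,y\in B_n$ with $|x-y|>3r$ and $s_n\le X_x\le X_y\le X_x+\Delta$. Conditioning on $X_x$ and using Lemma 5.3, we bound their expected number by
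$$Cn^{2d}\,\bar p\,(n^{-\zeta}\bar p+n^{-3d})\le Cn^{-\zeta/2}.\qquad∎$$

### 5.3 Conclusion of the proof

*Proof of Theorem 2.3(b).* We assume $\lambda_k\le n^{-\beta}$ and work on the events of (5.3) and of Lemmas 5.1, 5.2 and 5.4. Let $U\subset Z$ be as in part (a), and let $V_i=B_L(x_i)\supset Z_i$. Fix $j\le k$. If $N\le j$, the claim follows from (5.2), with any missing sites $x_i$ chosen arbitrarily. So assume $N>j$.

Entrywise we have $0\le G\le g$. By (5.3) and (5.4), the symmetric matrix $G|_{\cup_iV_i}-\sum_iG|_{V_i}$ has row sums at most $n^{-\delta_0}$. Hence
$$\Big\|G|_{\cup_iV_i}-\sum_iG|_{V_i}\Big\|\le n^{-\delta_0}.\tag{5.10}$$
For $i\le j$ we have $B_r(x_i)\subset B_n$, so $\|G|_{V_i}\|\ge\theta_i$. The min-max principle and (5.10) give
$$\lambda_j^{-1}\ge\theta_j-n^{-\delta_0}.\tag{5.11}$$

For any $i$ and $y\in V_i$, the function $g(\cdot,y)-G_{B_r(x_i)}(\cdot,y)$ is harmonic in $B_r(x_i)$. By (5.3) and the maximum principle, it is at most $Cr^{2-d}$ there. Comparing matrices with nonnegative entries, we obtain
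$$\|G|_{U\cap V_i}\|\le\theta_i+n^{-\delta_0}\qquad\text{for all }i.\tag{5.12}$$

By (3.3) and (5.4), $\|R|_U\|\le C\tau^{-1}\|\mathsf G|_U\|\le C/\tau$. The second error in Lemma 3.4 is therefore at most $Cn^{2-\beta}\tau^{-2}\le n^{-\delta_0}$. Together with (5.10), this gives
$$\Big\|\Big(\lambda_j^{-1}-\sum_iG|_{U\cap V_i}\Big)\mathbf 1_U\psi_j\Big\|\le2n^{-\delta_0}.$$
The operator in brackets is block diagonal. By (5.11), (5.12) and Lemma 5.4, it is at least $\Delta-2n^{-\delta_0}\ge\Delta/2$ on every block with $i>j$. So the norm of $\psi_j$ on $\bigcup_{i>j}(U\cap V_i)$ is at most $4n^{-\delta_0/2}$. With (5.2), this proves (b). ∎

*Proof of Theorem 2.3(c).* Fix a small $\eta>0$. Call a site *heavy* if $|\psi_j|\ge\eta$ there for some $j\le k$. By Lemma 3.5 and $\mathcal E^w(\psi_j)\le n^{-\beta}$, every ray from a heavy site contains, within $C_\eta$ steps, an edge with $w_e\le C_\eta n^{-\beta}$.

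Two heavy sites within distance $2L$ would produce $4d-2$ such edges in a box of bounded size. The probability of this is at most
$$C_\eta'\,n^dF(C_\eta n^{-\beta})^{4d-2},$$
which tends to zero because $\gamma\beta>d/(4d-2)$. For the same reason, w.h.p. no two neighbors in $B_n$ both satisfy $\pi\le2n^{-\beta}$.

Thus each box $B_L(x_i)$ from (b) contains at most one heavy site. Call it $z_i$, and put $z_i=x_i$ if there is none. For large $n$, the vector $\psi_j$ lies within $C\eta$ of $\operatorname{span}\{\delta_{z_1},\dots,\delta_{z_j}\}$, where $C$ does not depend on $\eta$.

We now argue by induction on $j$. If $\psi_i$ is within $C\eta$ of $\pm\delta_{z_i}$ for all $i<j$, then orthogonality gives $|\psi_j(z_i)|\le C\eta$ for $i<j$. Hence $z_j$ differs from $z_1,\dots,z_{j-1}$, and $\psi_j$ is within $C'\eta$ of $\pm\delta_{z_j}$.

By (3.4), $|\lambda_j/\pi_{z_j}-1|\le C\eta$ for all $j\le k$. Therefore
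$$\pi_{j,B_n}\le\max_{i\le j}\pi_{z_i}\le(1+C\eta)\lambda_j\le2n^{-\beta}.$$
So any $k$ sites that attain the $k$ smallest values of $\pi$ are pairwise non-adjacent. Testing with their delta functions gives $\lambda_j\le\pi_{j,B_n}$. For $\eta$ small enough, these bounds imply (2.4). ∎
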